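# Limits of Inertial Parameter Identifiability Analysis for Robots with Coupled Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wensing, Niemeyer, and Slotine characterized the unidentifiable inertial parameters of kinematic trees, including geared rotors, by a deterministic recursion. This paper shows how far such guarantees extend when the revolute joints of a tree are coupled by ideal transmissions with constant integer ratios. Three lower bounds already hold for serial arms with 1:1 couplings and rational geometry. First, counting the base parameters is polynomial-time equivalent to identity testing for arithmetic formulas. Second, for every fixed $\eta\in(0,1)$, it is NP-hard to distinguish a payload that changes the mass matrix of an $N$-joint arm by at least 1 at some posture from one that never changes it by more than $2^{-N^{1-\eta}}$. Third, suppose the number of joints per motor is unbounded. Then no polynomial-size set of postures chosen independently of the geometry reveals every change in the mass matrix and gravity torque to within a polynomial factor. The third bound is unconditional and has a converse: such a set exists when the ratios and the number of joints per motor are bounded.

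## 1 Introduction

The inverse dynamics of a robot are linear in the inertial parameters of its links (Atkeson et al. 1986), but only certain combinations, the base parameters, can be inferred from data. To find them, one must show that the remaining combinations have no effect at any of infinitely many postures. The Recursive Parameter Nullspace Algorithm (RPNA) of Wensing et al. (2024) does so in $O(N)$ steps, without sampling. It covers open trees, geared rotors, and groups of bodies that share one parent and one coordinate.

A rotor is the simplest case of a coordinate that turns more than one joint. Belts, tendons, and differentials give other cases, as do the mimic joints of a URDF model. These couplings are a mild form of loop closure. They introduce no constraint singularities or assembly modes, and the motor angles remain global coordinates. We show that they nevertheless change the complexity of identifiability analysis. The governing quantity is the *fan-out* $k$, the largest number of joints turned by one motor (Table 1).

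| Task | Fixed fan-out | Unrestricted fan-out |
|---|---|---|
| Find the base parameters deterministically | Polynomial time (Thm. 4) | Equivalent to formula identity testing (Thm. 1) |
| Compute exciting postures from the model | Polynomial loss (Thm. 4) | NP-hard, even with loss $2^{N^{1-\eta}}$ (Thm. 2) |
| Fix polynomially many postures before the geometry is known | Polynomial loss (Thm. 4) | Polynomial loss is impossible (Thm. 3) |

*Table 1. Results for revolute trees with bounded integer ratios. Loss is defined in Section 2.*

### 1.1 Related previous work

**Identifiability:** Symbolic regrouping rules for manipulators go back to Gautier and Khalil (1990) and Mayeda et al. (1990). Ayusawa et al. (2014) gave a complete analysis of floating-base trees. For closed chains, the options include Gröbner bases (Kawasaki and Shimizu 1998), inertia transfers (Ros et al. 2015), and the geometric principles of Sun et al. (2025). The usual general method samples the regressor and computes a numerical rank (Gautier 1991). The closest work is Wensing et al. (2024). We know of no earlier complexity lower bound for determining base parameters.

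**Approaches:** Mechanisms that evaluate polynomials date to Kempe (1876), and coupled serial chains have been used for path generation (Krovi et al. 2002). Our constructions use commutators as in Barrington (1989) and Ben-Or and Cleve (1992). Computing a formula to leading order and then interpolating follows Bringmann et al. (2018). The amplifier in Lemma 4 is due to Grover (2005).

Our upper bound adapts ideas from branching programs. The zero/nonzero version of Lemma 5 is a form of low-support concentration (Agrawal et al. 2015). Lemma 6 draws on Ramsey and averaging arguments (Alon and Maass 1988; Barrington and Straubing 1995) and on the interleaving analysis of Anderson et al. (2018). The additional requirement here is to control the size of a signal uniformly over all geometries.

### 1.2 Contribution

The main contribution is three lower bounds for extending the RPNA to coupled joints, together with an upper bound that shows where the third one begins. These are worst-case results. The hard arms are artificial, and joint limits and collisions are ignored. The exponent in the upper bound is too large for practical use.

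### 1.3 Organization

Section 2 sets up the model. Section 3 builds arms that carry out arithmetic and logic, and Section 4 derives the lower bounds. Section 5 treats bounded fan-out. Three supporting proofs are in the appendices.

## 2 Main Concepts

**Coupled robots:** Consider a tree with $N$ revolute joints and a fixed or floating base. The joint angles are determined by $n$ motor angles:
$$q=Cu,\qquad C\in\mathbb Z^{N\times n}\text{ of full column rank}.$$
We call $u$ a *posture*. The fan-out $k$ is the largest number of nonzero entries in a column of $C$, and $\Gamma=\max|C_{ia}|$. A *mimic arm* is a fixed-base serial chain in which each joint angle equals one of the motor angles.

We let all body frames coincide at $u=0$. If $p(i)$ is the parent of body $i$ and $\Phi_i$ is the unit screw of joint $i$, the spatial velocities satisfy
$$v_i=X_i(q_i)\,v_{p(i)}+\Phi_i\dot q_i,\qquad X_i(q_i)=e^{-q_i(\Phi_i\times)}.\tag{1}$$
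The *geometry* is the list of screws. Gravity points along $-e_z$, with magnitude $\gamma\in\{0,1\}$ in our units. In statements about algorithms, the geometry is rational and written in binary, while $C$ is written in unary.

**Signals and exciting postures:** Let $H(u)$ be the mass matrix with respect to $\dot u$ and, for a floating base, the base velocity. Let $g(u)$ be the gravity torque on the motors. We omit $g$ for a floating base, where $H$ determines the gravitational terms. For a parameter change $\delta\pi$, define its *signal*
$$\|\delta\pi\|_u=\text{the largest absolute entry of }\delta H(u)\text{ and }\delta g(u).$$
Write $\|\delta\pi\|_{\mathcal P}$ for the maximum over a set $\mathcal P$ of postures, and $\|\delta\pi\|_\infty$ for the maximum over all postures. Since $H$ determines the Coriolis terms, the undetectable changes form the subspace
$$\mathcal N=\{\delta\pi:\|\delta\pi\|_\infty=0\}.$$
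Its codimension is the number of base parameters. We say that $\mathcal P$ is *exciting with loss $L$* if
$$\|\delta\pi\|_\infty\le L\,\|\delta\pi\|_{\mathcal P}\qquad\text{for all }\delta\pi.\tag{2}$$
A set with finite loss determines $\mathcal N$ in exact arithmetic. With limited precision the value of $L$ matters, since it bounds how far a model that fits on $\mathcal P$ can err elsewhere.

For a unit mass added at a point $p(u)$ of a fixed-base robot,
$$\delta H_{ab}=\partial_ap\cdot\partial_bp,\qquad \delta g_a=\gamma\,e_z\cdot\partial_ap.\tag{3}$$

**Dynamics as a matrix product:** The recursion (1) gives the following description of every entry.

**Lemma 1.** *There is a fixed group $\mathcal G$ of block lower triangular $50\times50$ matrices, with orthogonal diagonal blocks, such that each entry of $\delta H$ or $\delta g$ has the form*
$$F(u)=f^\top Y_1Y_2\cdots Y_m\,b,\qquad m=O(kN).\tag{4}$$
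*Each $Y_j\in\mathcal G$ is constant or is a trigonometric polynomial of degree at most $2\Gamma$ in one motor angle. Each motor occurs in between 1 and $2k$ factors, and $F$ has degree at most $2k\Gamma$ in each motor angle. For rational geometry and $\delta\pi$, the representation has rational coefficients and is computable in polynomial time.*

*Proof.* See Appendix A. ∎

**Example:** For an uncoupled tree, $\mathcal N$ is spanned by transfers between neighboring bodies (Wensing et al. 2024). Fan-out four is enough to destroy this locality. Take $n\ge4$ even, and mount $2n$ wheels on the $z$ axis of a fixed base. Drive them through differentials at angles $u_a\pm u_{a+1}$, with indices modulo $n$. Only the axial inertias affect the dynamics. Changing them by $\alpha_a^\pm$ changes the kinetic energy by
$$\tfrac12\sum_a\left[\alpha_a^+(\dot u_a+\dot u_{a+1})^2+\alpha_a^-(\dot u_a-\dot u_{a+1})^2\right].$$
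This vanishes identically exactly when $\alpha_a^+=\alpha_a^-=(-1)^a\alpha$ for some $\alpha$. An undetectable change that leaves even one wheel untouched has $\alpha=0$, so such changes do not span $\mathcal N$.

## 3 Mimic Arms That Compute

### 3.1 From Words to Arms

Let $Z(\theta)$ denote rotation about the $z$ axis. A *word* $W(u)$ is a product of constant rigid motions and variable factors $Z(\pm u_a)$. Products, inverses, and commutators $[A,B]=ABA^{-1}B^{-1}$ of words are words. Moving all constants to the right gives
$$W(u)=\mathrm{Rot}(\ell_1,u_{a_1})\cdots\mathrm{Rot}(\ell_N,u_{a_N})\,W(0).$$
Here $\ell_j$ is the image of the $\pm z$ axis under the product of the constants preceding the $j$th variable factor. The rotations in this expression are the forward kinematics of a mimic arm with axes $\ell_j$.

Thus a word with $N$ variable factors defines an $N$-joint mimic arm, and every point $W(u)p_0$ is fixed in its last link. Rational constants give a rational geometry.

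### 3.2 Arithmetic with Small Rotations

Let $E_x,E_y,E_z$ be the cross-product matrices of the coordinate vectors. Let $T$ be rotation about $x$ by $2\arctan(\varepsilon/4)$. Then
$$T=\mathbf 1+\tfrac\varepsilon2E_x+O(\varepsilon^2),$$
and $(1+\varepsilon^2/16)\,T^{\pm1}$ is quadratic in $\varepsilon$ with rational coefficients. Let $Q$ be the rotation that cycles $e_x\to e_y\to e_z\to e_x$.

A word $U$ in $T$, $Q$, and the variable factors *encodes $f(u)$ at order $\nu\ge1$* if
$$U=\mathbf 1+\varepsilon^\nu f(u)E_x+O(\varepsilon^{\nu+1}).$$
These words are analytic in $(\varepsilon,u)$ and periodic in $u$. The remainder estimate is therefore uniform in $u$ and may be differentiated in $u$.

**Lemma 2.** *The empty word, $T^{\pm2}$, and*
$$Z(u_a)\,T^{\pm1}Z(-u_a)\,Z(-u_a)\,T^{\pm1}Z(u_a)\tag{5}$$
*encode $0$, $\pm1$, and $\pm\cos u_a$ at order 1. If $U$ and $U'$ encode $f$ and $f'$ at order $\nu$, then $UU'$ encodes $f+f'$ at order $\nu$, and $[QUQ^{-1},Q^2U'Q^{-2}]$ encodes $ff'$ at order $2\nu$.*

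*Proof.* The claims for constants and sums are immediate. For (5), use $Z(u_a)e_x+Z(-u_a)e_x=2\cos u_a\,e_x$. For the product, use $E_yE_z-E_zE_y=E_x$ and
$$[A,B]-\mathbf 1=\big((A-\mathbf 1)(B-\mathbf 1)-(B-\mathbf 1)(A-\mathbf 1)\big)A^{-1}B^{-1}.\qquad∎$$

An *arithmetic formula* is an expression tree built from variables, integers, additions, and multiplications. Translations let us evaluate a formula with no remainder term.

**Lemma 3.** *Given a formula for a polynomial $f$, one can construct in polynomial time a word with rational constants that equals, at every posture, the translation by $f(\cos u_1,\dots,\cos u_n)\,e_y$.*

*Proof.* Expand the integer constants by Horner's rule so that the only constants are $0$ and $\pm1$. A formula of size $\sigma$ can be converted in polynomial time to one of depth $h=O(\log\sigma)$ (Brent 1974). By padding with $0$ and $1$, we may assume that every gate has the form $f_1f_2+f_3f_4$ and that all leaves have depth $h$. Lemma 2 then gives a word $U(\varepsilon,u)$ of length $O(8^h)$ that encodes $f(\cos u)$ at order $2^h$.

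Suppose $U$ contains $M$ factors $T^{\pm1}$. Then $(1+\varepsilon^2/16)^M(U-\mathbf 1)$ is a polynomial in $\varepsilon$ of degree at most $2M$. Its coefficient of $\varepsilon^{2^h}$ is $f(\cos u)E_x$. Lagrange interpolation gives, in polynomial time, rational numbers $c_l$ independent of $u$ with
$$f(\cos u)\,E_x=\sum_{l=0}^{2M}c_l\,\big(U(l,u)-\mathbf 1\big).$$

Let $D_l$ be translation by $-c_le_z$. The commutator $[U(l,u),D_l]$ is translation by $-c_l(U(l,u)-\mathbf 1)e_z$. Since $-E_xe_z=e_y$, the product of these commutators is the required word. ∎

### 3.3 Logic with Large Rotations

Interpolation may produce very long links. The next construction uses no translations at all. For a rotation $A$, define its *tilt*
$$\beta(A)=\tfrac12\|Ae_z-e_z\|\in[0,1].$$
Let $G$ be rotation about $x$ by $\pi/4$, and set
$$\mathrm{Amp}(A)=A\,Z(\tfrac\pi3)\,A^{-1}Z(\tfrac\pi3)\,A,\qquad J(A)=[A,Z(\tfrac\pi2)],\qquad A\wedge B=[J(A),\,GJ(B)G^{-1}].$$

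**Lemma 4.** *For all rotations $A$ and $B$:*

1. $\beta(\mathrm{Amp}(A))=\beta(A)^3$ *(Grover 2005).*
2. $\beta(A\wedge B)\le4\min(\beta(A),\beta(B))$.
3. *If $\beta(A)=\beta(B)=1$, then $\beta(A\wedge B)=1$.*

*Proof.* (1) Lift $A$ to $SU(2)$, with first column $\psi=(a,b)^\top$, so that $\beta(A)=|b|$. Up to phase, $Z(\pi/3)$ lifts to $\mathrm{diag}(\zeta,1)$, where $\zeta^2-\zeta=-1$. The first column of the lift of $\mathrm{Amp}(A)$ is
$$\big(\mathbf 1+(\zeta-1)\psi\psi^*\big)(\zeta a,b)^\top.$$
Its second entry is $b\big(1-|a|^2+(\zeta-1)|b|^2\big)=\zeta b|b|^2$.

(2) In operator norm, rotations satisfy $\|[A,B]-\mathbf 1\|\le2\min(\|A-\mathbf 1\|,\|B-\mathbf 1\|)$. Write $A=VZ(\theta)$ with $V$ a rotation about a horizontal axis, so that $\|V-\mathbf 1\|=2\beta(A)$. Then $J(A)=[V,Z(\pi/2)]$, and hence $\|J(A)-\mathbf 1\|\le4\beta(A)$. The same holds for $B$. Apply the commutator bound once more and use $\beta(W)\le\frac12\|W-\mathbf 1\|$.

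(3) Here $J(A)=J(B)=Z(\pi)$. The two arguments of the outer commutator are half-turns about axes in the $yz$ plane that are $\pi/4$ apart. Their product is a quarter-turn about $x$, and their commutator is its square. ∎

## 4 Unbounded Fan-Out: Lower Bounds

### 4.1 Exact Identifiability

*Formula identity testing* asks whether a given arithmetic formula computes the zero polynomial.

**Theorem 1.** *The following problems are equivalent under deterministic polynomial-time Turing reductions:*

* *(a) formula identity testing;*
* *(b) computing a basis of $\mathcal N$ for a coupled robot;*
* *(c) deciding whether a change in the mass parameter of the last link of a mimic arm is undetectable;*
* *(d) counting the base parameters of a mimic arm.*

*Proof.* A solution of (b) solves (c) and (d).

*From (a) to (c).* Given $f$, apply Lemma 3 to $x_0f$, where $x_0$ is a new variable. Up to a constant offset, the last link translates by $\varphi(u)e_y$, where $\varphi=\cos u_0\,f(\cos u_1,\dots,\cos u_n)$. The function $\varphi$ is constant exactly when $f=0$. By (3), a unit change in the mass gives $\delta H=\nabla\varphi\nabla\varphi^\top$ and $\delta g=0$. This change is undetectable exactly when $f=0$.

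*From (a) to (d).* Append one more link to this arm, turned about the local $z$ axis by a new motor angle $w$. Its potential energy is constant. With mass $m$ and first moments $h_x,h_y$, its kinetic energy is
$$\tfrac12m\dot\varphi^2+\dot\varphi\dot w\,(h_x\cos w-h_y\sin w)+\tfrac12I_{zz}\dot w^2.$$
The first term duplicates the effect of the preceding link's mass. The others contain $\dot w$, which occurs in the energy of no other link. The new link therefore adds one base parameter if $f=0$ and three otherwise. Two counts decide which case holds.

*From (b) to (a).* Fix a rational $\delta\pi$ and an entry (4). Substitute $t_a=\tan(u_a/2)$ and clear denominators. Splitting the product in halves recursively gives a formula of polynomial size, because the matrices have fixed dimension. One identity test decides whether the entry vanishes identically.

If it does not, we can find a posture where it is nonzero. Fix the $t_a$ one at a time, trying the integers from $0$ to a bound on the degree, and keep a value for which the formula remains nonzero.

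Now start with $\mathcal P=\emptyset$. Compute a basis of the changes whose signal vanishes on $\mathcal P$, and test every entry for each basis vector. If all vanish identically, the basis spans $\mathcal N$. Otherwise add a witnessing posture to $\mathcal P$. Each addition lowers the dimension, so there are at most $10(N+1)$ of them. ∎

**Remark 1.** Formula identity testing has a randomized polynomial-time algorithm (Schwartz 1980). To our knowledge no deterministic one is known, although one is widely conjectured to exist. Theorem 1 says that a deterministic polynomial-time replacement for the RPNA on coupled robots would settle this question, and conversely.

**Remark 2.** The obstacle persists with a floating base. In the same arm, moving a unit mass from the origin of the base frame to the origin of the last link frame is undetectable exactly when $f=0$.

### 4.2 Postures Computed from the Model

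Random postures detect a nonzero signal in exact arithmetic. Determining whether the signal is ever appreciable is harder.

**Theorem 2.** *Fix $\eta\in(0,1)$. Consider mimic arms whose $N$ axes all pass through the origin, and let $\delta\pi$ be a unit point mass on the last link at unit distance from the origin. It is NP-hard to distinguish*
$$\|\delta\pi\|_\infty\ge1\qquad\text{from}\qquad\|\delta\pi\|_\infty\le2^{-N^{1-\eta}}.$$
*Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm outputs, for every mimic arm, a set of postures with rational sines and cosines that is exciting with loss $2^{N^{1-\eta}}$.*

*Proof.* We reduce from 3-colorability of a connected graph on $n\ge2$ vertices, which is NP-complete (Garey et al. 1976). Use one motor per vertex. Let $R(\theta)$ be rotation about $(1,1,1)^\top$, and give edge $ab$ the word
$$W_{ab}=R(u_a)R(-u_b)\,Z(\pi)\,R(u_b)R(-u_a).$$
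This is a half-turn about $R(u_a-u_b)e_z$, so
$$\beta(W_{ab})^2=1-\tfrac19\big(1+2\cos(u_a-u_b)\big)^2.\tag{6}$$

Apply $\mathrm{Amp}$ to each edge word $\rho$ times. Combine the results by $\wedge$ in a complete binary tree with $2^h\le n^2$ leaves, repeating edges if necessary. The resulting word $W$ has $N=4\cdot3^\rho\cdot8^h$ variable factors. Place the mass at $p(u)=W(u)e_z$. By (6) and Lemma 4, $p(u)=e_z$ whenever two adjacent vertices have equal angles. In particular, $p(0)=e_z$.

*Colorable graphs.* Assign the angles $0,2\pi/3,4\pi/3$ according to a proper coloring. All tilts equal 1, so $p=-e_z$. Now turn one motor $a$ through $2\pi/3$ until it agrees with a neighbor. The point moves to $e_z$ along the unit sphere, so $\|\partial_ap\|\ge3/2$ somewhere.

*Other graphs.* At every posture, some edge difference is more than $1/n$ away from both of $\pm2\pi/3$, modulo $2\pi$. Otherwise, following paths from vertex 1 puts each $u_a-u_1$ within $1-1/n$ of a multiple of $2\pi/3$. Color vertex $a$ by that multiple modulo 3. This coloring is proper, because $2-2/n<2\pi/3-1/n$.

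The function $1+2\cos\theta$ decreases on $[0,\pi]$, with slope at most $-1$ within $1/2$ of its zero. The edge just found therefore has $\beta^2\le1-1/(9n^2)$. Lemma 4 gives, at every posture,
$$\|p-e_z\|\le2\cdot4^h\exp\big(-3^\rho/(18n^2)\big)\le N\exp\big(-N/(72n^8)\big).$$
Bernstein's inequality states that a trigonometric polynomial $F$ of degree $D$ satisfies $\max|F'|\le D\max|F|$. Applying it to the projections of $p-e_z$ gives
$$\|\partial_ap\|\le N^2\exp\big(-N/(72n^8)\big).$$
Choose the least $\rho$ for which $N^{\eta/2}\ge72n^8$ and $N$ exceeds a sufficiently large constant depending on $\eta$. Then $N$ is polynomial in $n$, and the last bound is at most $\frac12\,2^{-N^{1-\eta}}$.

*Rational data.* The axis directions lie in $\mathbb Q(\sqrt2,\sqrt3)^3$. Using stereographic coordinates, replace each by a rational unit vector within $4^{-N}$ of it. This takes polynomial time and changes each $\partial_ap$ by $O(N^24^{-N})$. The claimed gap follows from (3).

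For the final assertion, use the gap with $\eta/2$ in place of $\eta$. Evaluating $\|\delta\pi\|_{\mathcal P}$ on the output postures would separate the two cases. ∎

**Remark 3.** The exponent is nearly optimal. For a mimic arm, the degrees of an entry $F\not\equiv0$ in the motor angles sum to at most $2N$. The inequality of Mahler (1962) then gives $\mathbb E\log_2|F(u)|\ge\log_2\max|F|-4N$ for uniform $u$. By Markov's inequality, one random posture shows at least $2^{-8N}\|\delta\pi\|_\infty$ with probability at least $1/2$.

### 4.3 Postures Fixed in Advance

The next bound needs no complexity assumption, and it applies at constant fan-out.

**Theorem 3.** *Let $s\ge2$ be a power of two and let $m\ge1$. There is a mimic-arm coupling matrix with $n=sm$ motors, fan-out $4s$, and $N=4sn$ joints that has the following property. For every set $\mathcal P$ of fewer than $e^{\sqrt m/2}/(2s)$ postures and every $L<m^{(s-1)/4}$, there is a rational geometry for which $\mathcal P$ is not exciting with loss $L$.*

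*Proof.* Split the motors into groups $B_1,\dots,B_s$ of size $m$. For signs $y_a=\pm1$, put
$$f=\prod_{j=1}^sf_j,\qquad f_j=\sum_{a\in B_j}y_a\cos u_a.$$
Encode each $f_j$ by a product of words (5), and multiply along a balanced binary tree using Lemma 2. The result $U$ encodes $f$ at order $s$. Each level doubles the number of occurrences of a motor, so the fan-out is $4s$. The signs and $\varepsilon$ affect the geometry but not the coupling matrix.

For independent random signs and a fixed posture, Hoeffding's inequality gives $\Pr(|f_j|>m^{3/4})\le2e^{-\sqrt m/2}$. By a union bound, some choice of signs has $|f_j|\le m^{3/4}$ throughout $\mathcal P$ for all $j$. Writing $\kappa(u)=\max_a|\partial_af|$, we get
$$\kappa\le m^{3(s-1)/4}\quad\text{on }\mathcal P.$$
On the other hand, take $u_a=\pi/2$ for one $a\in B_1$ and $\cos u_b=y_b$ for all $b\notin B_1$. There, $\kappa\ge m^{s-1}$.

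Place a unit mass at $p=Ue_y=e_y+\varepsilon^sfe_z+O(\varepsilon^{s+1})$. By (3), for $\varepsilon>0$,
$$\|\delta\pi\|_u=\begin{cases}\varepsilon^s\kappa(u)+O(\varepsilon^{s+1}),&\gamma=1,\\ \varepsilon^{2s}\kappa(u)^2+O(\varepsilon^{2s+1}),&\gamma=0.\end{cases}$$
In both cases (2) fails for a sufficiently small rational $\varepsilon$. ∎

## 5 Bounded Fan-Out: A Matching Upper Bound

We now show that, at fixed fan-out, it is enough to turn boundedly many motors away from zero. Resetting the other motors one at a time could cost an exponential factor. We instead reset a fixed fraction of them at each step, at the cost of a constant factor.

### 5.1 Dropping a Factor

For operators $M_1,\dots,M_d$ and $S\subseteq[d]=\{1,\dots,d\}$, let $M_S$ be the product of the $M_j$ with $j\in S$, with the smallest index acting first.

**Lemma 5.** *For each $d\ge1$ there is a constant $K_d$ with the following property. Let $M_1,\dots,M_d$ be operators of norm at most 2 on a Euclidean space of dimension at most $d$. Then every vector $b$ and linear functional $f$ satisfy*
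$$|f(M_{[d]}b)|\le K_d\max_{S\ne[d]}|f(M_Sb)|.$$

*Proof.* See Appendix B. ∎

### 5.2 Ordering the Motors

Each operator occurs only once in Lemma 5, whereas a motor occurs several times in (4). The following lemma bridges the two settings.

**Lemma 6.** *For all $r\ge1$ and $d\ge\max(r,3)$ there is an integer $t$ with the following property. Suppose each symbol of a set $A$, with $|A|\ge t$, occurs between 1 and $r$ times in a sequence over $A$. Then there are disjoint blocks $B_1,\dots,B_d\subseteq A$, each of size at least $|A|/(2t^r)$, and a division of the sequence into at most $r$ consecutive pieces. Within each piece, the symbols from these blocks occur in nondecreasing or nonincreasing order of block index.*

*Proof.* See Appendix C. ∎

### 5.3 Theorem

**Theorem 4.** *For each $k$ there is a constant $c(k)$ with the following property. For all $n\ge2$ and $\Gamma\ge1$, one explicit set $\mathcal P$ of at most $(n\Gamma)^{c(k)}$ postures is exciting with loss $n^{c(k)}$ for every coupled robot with $n$ motors, fan-out at most $k$, and ratios at most $\Gamma$. In particular, for fixed $k$ and rational geometry, $\mathcal N$ is computable in deterministic polynomial time.*

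*Proof.* Set $r=2k$ and $d=50^{2r}$, and take $t$ from Lemma 6. Fix an entry $F$ and a posture $u$. Let $A$ be the set of motors with $u_a\ne0$, and suppose $|A|\ge t$.

*One reduction step.* Apply Lemma 6 to the occurrences of these motors in (4). Cut the matrix product into the corresponding pieces $W_1,\dots,W_r$, allowing empty ones. For $S\subseteq[d]$, let $u_S$ be $u$ with the blocks $B_j$, $j\notin S$, reset to zero.

Each $W_l(u_S)$ has the form $V_d\cdots V_1$ or $V_1\cdots V_d$, where $V_j\in\mathcal G$ equals $V_j^1$ if $j\in S$ and $V_j^0$ otherwise. In the first case, set
$$O_j=V_d^0\cdots V_{j+1}^0,\qquad A_{lj}=O_jV_j^1(V_j^0)^{-1}O_j^{-1}.$$
Then $W_l(u_S)$ is obtained from $W_l(u_\emptyset)$ by multiplying on the left by the $A_{lj}$, $j\in S$, in increasing order of $j$. In the second case the same holds with multiplication on the right and
$$O_j=V_{j+1}^0\cdots V_d^0,\qquad A_{lj}=O_j^{-1}(V_j^0)^{-1}V_j^1O_j.$$

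Let $M_j$ be the tensor product over $l$ of these multiplication operators. It acts on $(\mathbb R^{50\times50})^{\otimes r}$, which has dimension $d$. Since $F$ is multilinear in the pieces,
$$F(u_S)=\tilde f(M_S\tilde b),\qquad\tilde b=W_1(u_\emptyset)\otimes\cdots\otimes W_r(u_\emptyset),$$
for a linear functional $\tilde f$.

We next arrange the norm bound. Rescale the $w$th block of coordinates of $\mathbb R^{50}$ by $\lambda^w$. As $\lambda\to0$, each of the finitely many matrices $A_{lj}$ tends to its orthogonal block diagonal. For small $\lambda$, all $M_j$ therefore have norm at most 2 with respect to the Frobenius inner product. The rescaling changes $\tilde f$ and $\tilde b$, but $K_d$ does not depend on them.

Lemma 5 now gives a proper subset $S$ with
$$|F(u)|\le K_d\,|F(u_S)|.$$
The posture $u_S$ has at most $\big(1-\frac1{2t^r}\big)|A|$ nonzero coordinates.

*Iteration.* Start from a posture that maximizes $|F|$. After at most $1+2t^r\ln n$ steps, fewer than $t$ coordinates are nonzero. The total loss is a power of $n$ whose exponent depends only on $k$.

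*Discretization.* Let $\Theta$ consist of the angles $2\arctan\frac{j}{4k\Gamma}$, for integers $|j|\le4k\Gamma$, and their translates by $\pi$. These angles have rational sines and cosines, and every angle is within $1/(4k\Gamma)$ of one of them. Since $F$ has degree at most $2k\Gamma$ in each coordinate, Bernstein's inequality lets us replace any one coordinate by an element of $\Theta$ while losing at most a factor of 2.

Let $\mathcal P$ be the set of postures in $\Theta^n$ with fewer than $t$ nonzero coordinates. It has at most $(n|\Theta|)^t$ elements, and the additional loss is at most $2^t$. Finally, $\mathcal N$ is the solution space of the linear equations $\delta H=0$, $\delta g=0$ on $\mathcal P$, whose coefficients have polynomial bit length. ∎

### 5.4 Summary

Fix $\Gamma$, and let $k(n)$ be a nondecreasing bound on the fan-out. Theorems 3 and 4 give the following dichotomy.

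> Geometry-independent posture sets of polynomial size and polynomial loss exist for all coupled robots of fan-out at most $k(n)$ if and only if $k(n)$ is bounded.

Indeed, for $k\ge8$, apply Theorem 3 with $k/8<s\le k/4$ and let $m\to\infty$. The exponent of the loss must be at least $(k-8)/32$.

## 6 Conclusions

For revolute trees with bounded fan-out, identifiability can be decided deterministically in polynomial time, even though undetectable changes need not be sums of local transfers. With unrestricted fan-out, a deterministic polynomial-time analysis exists exactly when formula identity testing can be derandomized, and computing useful exciting postures is NP-hard.

We have not determined the best loss exponent at fixed fan-out. Theorem 3 forces linear growth in $k$, while Theorem 4 passes through a Ramsey number. Our results also do not address loops closed by rigid links alone.

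## Appendix A: Proof of Lemma 1

We traverse the tree depth first, carrying spatial vectors $x,y\in\mathbb R^6$ and a running sum $e$. To compute $\delta H_{ab}$, start with all three equal to zero. On entering body $i$, perform three operations:

1. For each motor $c$ with $C_{ic}\ne0$, multiply $x$ and $y$ by $e^{-C_{ic}u_c(\Phi_i\times)}$.
2. Add $C_{ia}\Phi_i$ to $x$ and $C_{ib}\Phi_i$ to $y$.
3. Add $x^\top\delta I_i\,y$ to $e$, where $\delta I_i$ is the change in spatial inertia.

On returning to the parent, undo operations 2 and 1. By (1), the vectors used in operation 3 are columns $a$ and $b$ of the Jacobian of body $i$. The final value of $e$ is therefore $\delta H_{ab}$.

For an index belonging to a floating base, start the corresponding vector at a coordinate twist and omit its increments. Operation 3 is also applied to the base. For $\delta g_a$, start $y$ at minus the spatial acceleration of gravity and omit its increments.

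Each operation extends to a linear map on $\mathbb R^{50}$ acting on
$$\big((1,x)\otimes(1,y),\ e\big).$$
Give the constant coordinate weight 0, angular coordinates weight 1, and linear coordinates weight 2. Add weights in the tensor product, and give $e$ weight 5. A spatial transform is block lower triangular with rotation matrices on its diagonal. Hence operation 1 is block lower triangular by weight, with orthogonal diagonal blocks. Operations 2 and 3 differ from the identity only by terms that raise weight. We take $\mathcal G$ to be the group of all matrices with this block structure.

A motor occurs twice for each joint it drives. The entries of $X_i$ have trigonometric degree at most one in $q_i$, so operation 1 and the entry $F$ each have degree at most two in $q_i$. The stated degree bounds follow. The construction is explicit and preserves rationality. ∎

## Appendix B: Proof of Lemma 5

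We use induction on $d$, with $K_1=2$. Let $d>1$. We may assume $\|b\|=1$. Let $\mu$ be the maximum on the right side of the claimed inequality, and let $\Pi$ be orthogonal projection onto $b^\perp$. Set $b'=\Pi M_1b$, and let $M_j'=\Pi M_j$ act on $b^\perp$ for $j\ge2$.

Take $S\subseteq\{2,\dots,d\}$ and list $S\cup\{1\}$ as $1=j_1<\dots<j_m$. Starting from $w_0=b$, define
$$w_l=\Pi M_{j_l}w_{l-1}=M_{j_l}w_{l-1}-\alpha_lb,\qquad|\alpha_l|\le2^l.$$
Unrolling this recursion gives
$$M_S'b'=w_m=M_{S\cup\{1\}}b-\sum_{l=1}^m\alpha_l\,M_{\{j_{l+1},\dots,j_m\}}b.$$
Every index set in the sum omits 1. Therefore
$$\big|f(M_S'b')-f(M_{S\cup\{1\}}b)\big|\le2^{d+1}\mu.\tag{7}$$

For $S\ne\{2,\dots,d\}$, it follows that $|f(M_S'b')|\le(1+2^{d+1})\mu$. The $d-1$ operators $M_j'$ have norm at most 2 and act on a space of dimension at most $d-1$. By induction,
$$|f(M'_{\{2,\dots,d\}}b')|\le K_{d-1}(1+2^{d+1})\mu.$$
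A final use of (7) proves the claim with $K_d=K_{d-1}(1+2^{d+1})+2^{d+1}$. ∎

## Appendix C: Proof of Lemma 6

Two disjoint sets of at most $r$ integers can interleave in only finitely many order patterns. By Ramsey's theorem, there is $R=R(r,d)$ such that any $R$ disjoint nonempty sets of at most $r$ integers include sets $\Sigma_1,\dots,\Sigma_d$ for which every pair $(\Sigma_j,\Sigma_{j'})$ with $j<j'$ has the same pattern. Put $t=4r^2R$.

**Choosing the blocks:** Divide the sequence into $t$ consecutive intervals, each of length at most $\lceil r|A|/t\rceil\le2r|A|/t$. The *signature* of a symbol is the set of intervals in which it occurs. There are at most $t^r$ signatures.

We greedily choose $R$ pairwise disjoint signatures. At any stage, the intervals already chosen contain at most $rR\cdot2r|A|/t=|A|/2$ occurrences. At least $|A|/2$ symbols avoid those intervals, and at least $|A|/(2t^r)$ of them share a signature. Choose that signature next.

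Extract $\Sigma_1,\dots,\Sigma_d$ as above, and let $B_j$ be the set of symbols with signature $\Sigma_j$.

**Cutting the sequence:** Since $d\ge3$, the sets $\Sigma_j$ have a common size $m\le r$. List the intervals of $\Sigma_j$ as $p_1(j)<\dots<p_m(j)$. The common pattern makes each $p_l$ monotone in $j$.

Call $l$ and $l+1$ *separated* if $p_l(j)<p_{l+1}(j')$ for all $j,j'$. If they are not separated, the common pattern leaves two possibilities:

* $p_{l+1}(j)<p_l(j')$ whenever $j<j'$, and both sequences increase.
* $p_{l+1}(j)<p_l(j')$ whenever $j>j'$, and both sequences decrease.

Divide $1,\dots,m$ into runs at the separated pairs. All intervals of one run precede all intervals of the next, so the runs define at most $r$ pieces of the sequence.

Within a run $l,\dots,l'$, all sequences have the same direction. If $l=l'$, there is nothing more to prove. Otherwise, suppose they increase. Then
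$$p_{l'}(1)<p_{l'-1}(2)<\dots<p_l(l'-l+1).$$
The common pattern now gives $p_{l'}(j)<p_l(j')$ for all $j<j'$. In this piece, every occurrence from $B_j$ therefore precedes every occurrence from $B_{j'}$. The decreasing case is symmetric. ∎
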